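# Local Minimizers in Complex Quadratic Optimization with Two Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Eldar showed that, under strict feasibility, minimizing a Hermitian quadratic function on $\mathbb C^n$ subject to two such constraints has no duality gap, and that the global theory of the trust region subproblem carries over to it. We show that the local theory does not. For every $n$ we construct an instance with two strongly convex constraints and $n$ strict local nonglobal minimizers, all with values arbitrarily close to the feasible *maximum*. When the three Hessians are simultaneously diagonalizable, we prove that the largest possible number of strict local minimizers is exactly $n+1$. For arbitrary Hessians and one strongly convex constraint, we prove that the optimality gaps of the strict local minimizers occupy $O(n)$ orders of magnitude, and that this order is attained.

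## 1 Introduction

This paper concerns the local minimizers of

$$(Q2P_{\mathbb C})\qquad \min_{z\in\mathbb C^n}\{f_0(z): f_1(z)\le 0,\ f_2(z)\le 0\},$$

where $f_j(z)=z^*A_jz+2\Re(b_j^*z)+c_j$, with $A_j$ Hermitian, $b_j\in\mathbb C^n$ and $c_j\in\mathbb R$. With two strongly convex constraints, this is the complex two trust region problem.

Using the complex S-lemma of Fradkov and Yakubovich, Beck and Eldar [3] proved strong duality for strictly feasible instances. When the dual is also strictly feasible, they characterized the global minimizers and recovered one from the dual solution. They concluded that essentially everything known about the trust region subproblem extends to $(Q2P_{\mathbb C})$.

The trust region subproblem also has a simple local theory. Martínez [5] proved that it has at most one local nonglobal minimizer. For one indefinite real constraint and jointly definite Hessians, Ai, Zhang and Yuan [1] proved that there are at most two. For one complex constraint, Wang, Song and Xia [8, Theorem 4.2] showed under regularity assumptions that there are none. None of these bounds depends on the dimension. Real homogeneous problems with two constraints can have infinitely many *nonstrict* local nonglobal minimizers [6], so we count strict ones. We know of no earlier count for $(Q2P_{\mathbb C})$.

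We show that strong duality for $(Q2P_{\mathbb C})$ gives neither a dimension-free bound on the number of strict local minimizers nor any guarantee on their quality.

Section 2 collects optimality conditions. In Section 3 we construct two trust region problems with $n$ strict local minimizers of nearly the worst feasible value. These instances are arbitrarily close to a problem over a single ball, and the minimizers survive small perturbations of the data. In Section 4 we prove the sharp bound $n+1$ for simultaneously diagonalizable Hessians, and give a nonconvex example in $\mathbb C^2$ that exceeds it without this assumption. In Section 5 we assume only $A_1\succ0$, and show that at most $64n+1$ strict local minimizers can have positive optimality gaps separated by factors of ten. We do not determine the largest total number for arbitrary Hessians, which lies between $n+1$ and $4n^2+1$.

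**Notation:** The imaginary unit is $\mathrm i$. For $p=(\alpha,\beta)\in\mathbb R^2$ we put $H(p)=A_0+\alpha A_1+\beta A_2$, and define $b(p)$ and $c(p)$ likewise. We write $G(z)=(A_1z+b_1,\ A_2z+b_2)\in\mathbb C^{n\times2}$ and call its columns the constraint gradients. Their independence is always meant over $\mathbb R$. With $\hat z=(z;1)$, the Hermitian matrices $M_j$ and $E$ of order $n+1$ are defined by $f_j(z)=\hat z^*M_j\hat z$ and $1=\hat z^*E\hat z$. The *gap* of a feasible point is its value minus the optimal value.

## 2 Optimality Conditions for Local Minimizers

We shall also use the equality constrained problem

$$(EQ)\qquad \min_{z\in\mathbb C^n}\{f_0(z): f_1(z)=f_2(z)=0\}.$$

A feasible point $z$ of $(EQ)$ is *stationary*, with multiplier $p\in\mathbb R^2$, if $H(p)z+b(p)=0$. It is a *regular minimizer* if in addition the constraint gradients are independent and $H(p)$ is positive definite on the real subspace

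$$T=\{v\in\mathbb C^n:\Re(G(z)^*v)=0\}.$$

Regular minimizers of $(Q2P_{\mathbb C})$ are defined in the same way using the active constraints, with positive multipliers on these and zero multipliers on the others. Regular minimizers are strict local minimizers. They persist, with their multipliers, under small changes of the data [4].

**Lemma 2.1.** *Let $z$ be a regular minimizer of either problem, and put $H=H(p)$, $G=G(z)$.*

1. *If $H\succeq0$, then $z$ is a global minimizer. It is the only one if $H\succ0$.*
2. *Otherwise both constraints are active, and $H$ is nonsingular with exactly one negative eigenvalue. Whenever $v^*Hv<0$, the real-linear map $d\mapsto(Gd)^*v$ from $\mathbb R^2$ to $\mathbb C$ is invertible, and the sign of its determinant does not depend on $v$.*

**Proof:** If $H\succeq0$, then $z$ minimizes the Lagrangian, which gives part 1.

The real codimension of $T$ is the number of active constraints. A complex subspace on which $H\preceq0$ meets $T$ only at $0$. This gives the first sentence of part 2. If the two entries of $G^*v$ were dependent over $\mathbb R$, some unimodular multiple of $v$ would lie in $T$, which is impossible when $v^*Hv<0$. Finally, the set $\{v\in\mathbb C^n:v^*Hv<0\}$ is connected. □

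In case 2 we call $z$ *indefinite*, and we call the sign of the determinant its *orientation*. Every regular nonglobal minimizer is indefinite. At an indefinite minimizer,

$$d\in\mathbb R^2\setminus\{0\},\quad (Gd)^*v=0\quad\Longrightarrow\quad v^*Hv\ge0. \tag{1}$$

**Lemma 2.2.** *Let $z$ be stationary for $(EQ)$, with $H=H(p)$ nonsingular and having exactly one negative eigenvalue. Then $z$ is a regular minimizer if and only if $\Re(G^*H^{-1}G)\prec0$.*

**Proof:** The real bilinear form $\Re(v^*Hw)$ is nondegenerate with negative index two. Under either condition, $P=H^{-1}G\,\mathbb R^2$ is a real plane, and $T$ is its orthogonal complement for this form. Hence the form is positive definite on $T$ exactly when it is negative definite on $P$. □

Now let $z_j$ be stationary points of $(EQ)$, with multipliers $p_j=(\alpha_j,\beta_j)$ and values $\mu_j$. The matrix

$$N_j=M_0+\alpha_jM_1+\beta_jM_2-\mu_jE \tag{2}$$

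annihilates $\hat z_j$. For $d\in\mathbb R^2$ put

$$u_{jk}(d)=\hat z_j^*(d_1M_1+d_2M_2)\hat z_k=(G(z_j)d)^*(z_k-z_j).$$

Then $u_{kj}=\overline{u_{jk}}$. Evaluating $N_l-N_r$ on $\hat z_j,\hat z_k$ gives

$$(z_j-z_l)^*H(p_l)(z_k-z_l)=\mu_r-\mu_l+u_{jk}(p_l-p_r),\qquad r\in\{j,k\}. \tag{3}$$

In particular,

$$(z_j-z_l)^*H(p_l)(z_j-z_l)=\mu_j-\mu_l,\qquad u_{jk}(p_k-p_j)=\mu_k-\mu_j. \tag{4}$$

## 3 Many Local Minimizers with Nearly the Worst Value

Our main construction perturbs the problem

$$\min\{-|z_1|^2:\ 2\|z\|^2-2\Re z_1\le0\}, \tag{5}$$

with its constraint written twice. The optimal value of (5) is $-1$, and the origin is a global maximizer.

**Theorem 3.1.** *For every $n\ge1$ and $\delta>0$ there is a strictly feasible instance of $(Q2P_{\mathbb C})$, with $A_1,A_2\succ0$ and data within $\delta$ of (5), that has*

1. *a unique global minimizer, at which the Hessian of the Lagrangian is positive definite;*
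2. *$n$ regular nonglobal minimizers $z$, each satisfying*
$$f_0(z)-f_{\min}>(1-\delta)(f_{\max}-f_{\min}),$$
*where $f_{\min}$ and $f_{\max}$ are the extreme values of $f_0$ on the feasible set.*

By part 1, these instances belong to the easy case of [3, Theorem 3.1], in which one linear system recovers the global minimizer from the dual solution.

We prove the theorem by prescribing $n+1$ stationary points of $(EQ)$, checking the second-order conditions at each, and then passing to inequalities.

### 3.1 The construction

Let $\epsilon>0$ be small and $\omega=2+2\mathrm i$. For $0\le j\le n$ set

$$\alpha_j=\epsilon^{4j},\qquad\beta_j=-\epsilon^{j},\qquad\mu_j=-\epsilon^{9j}.$$

For $j<k$ put $\lambda_{jk}=\omega\epsilon^{5j+3k}$, and define $\kappa_{jk}$ by

$$(\alpha_j-\alpha_k)\kappa_{jk}+(\beta_j-\beta_k)\lambda_{jk}=\mu_k-\mu_j. \tag{6}$$

With $\rho=\epsilon^{k-j}$, this gives

$$\kappa_{jk}=\epsilon^{5j}\,\frac{1-\rho^9+\omega\rho^3(1-\rho)}{1-\rho^4}=\epsilon^{5j}\bigl(1+O(\epsilon^{3(k-j)})\bigr). \tag{7}$$

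Let $e_0,\dots,e_n$ be the standard basis of $\mathbb C^{n+1}$. We work on the $n$-dimensional affine space $\{x:\sum_jx_j=1\}$, so $E$ is now the all-ones matrix. Let $M_1,M_2$ be Hermitian with zero diagonal and

$$(M_1)_{jk}=-\kappa_{jk},\qquad (M_2)_{jk}=-\lambda_{jk}\qquad(j<k).$$

For all $j,k$ put $(M_0)_{jk}=\mu_j-\alpha_j(M_1)_{jk}-\beta_j(M_2)_{jk}$. By (6), $M_0$ is Hermitian. Define $f_j(x)=x^*M_jx$.

Fix $l$, and let $\nu_{jk}$ be the entries of the matrix $N_l$ in (2). Then $\nu_{jj}=\epsilon^{9l}-\epsilon^{9j}$, and

$$\nu_{jk}=\mu_r-\mu_l+(\alpha_r-\alpha_l)\kappa_{jk}+(\beta_r-\beta_l)\lambda_{jk}\qquad(j<k,\ r\in\{j,k\}). \tag{8}$$

Thus $N_le_l=0$. So $e_l$ is stationary for $(EQ)$, with multiplier $(\alpha_l,\beta_l)$ and value $\mu_l$.

### 3.2 The second-order conditions

Adding a multiple of $e_l$ to a direction $x$ changes neither $x^*N_lx$ nor $e_l^*M_1x$ and $e_l^*M_2x$. We may therefore identify the direction space $\{\sum_jx_j=0\}$ with $\operatorname{span}\{e_j:j\ne l\}$. In the latter we use the basis

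$$\begin{aligned}
t&=\epsilon^{l/2}e_0\quad(\text{if }l>0),& v_j&=\epsilon^{j/2}(\epsilon^{-5j}e_j-e_0)\quad(0<j<l),\\
s&=\epsilon^{-9l/2}e_n\quad(\text{if }l<n),\qquad& w_k&=\epsilon^{-(5k+4l)/2}(e_k-e_n)\quad(l<k<n).
\end{aligned}$$

Equations (7) and (8) give the following expansions. Take $r=j$ for the first and $r=k$ for the other two.

$$\begin{aligned}
\epsilon^{-5i-5j}\nu_{ij}&=\epsilon^{-j}\bigl(C_j+O(\epsilon^{3(j-i)})\bigr) &&(i<j<l),\\
\nu_{km}&=\epsilon^{9l}-\epsilon^{4l+5k}\bigl(1+O(\epsilon^{3(m-k)})\bigr)&&(l<k<m),\\
\epsilon^{-5i}\nu_{ik}&=\epsilon^{9l-5i}-\epsilon^{4l}\bigl(1+\eta_k+O(\epsilon^{3(k-i)})\bigr)&&(i<l<k).
\end{aligned}$$

Here $C_j=1-\epsilon^{4(l-j)}-\omega(1-\epsilon^{l-j})$ and $\eta_k=O(\epsilon^{3(k-l)})$. Neither depends on $i$.

As $\epsilon\to0$, it follows that

$$v_j^*N_lv_j\to-1-2\Re(1-\omega)=1,\qquad w_k^*N_lw_k\to2,\qquad s^*N_ls\to1,\qquad t^*N_ls\to-1.$$

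Every other entry of $N_l$ in this basis is $O(\epsilon^q)$, with $q>0$ given in Table 1.

| Pair | $q$ | Pair | $q$ |
|---|---|---|---|
| $t,t$ | $l$ | $w_k,w_m$ $(k<m)$ | $(m-k)/2$ |
| $t,v_j$ | $(l-j)/2$ | $t,w_k$ | $(k-l)/2$ |
| $v_i,v_j$ $(i<j)$ | $(j-i)/2$ | $v_j,s$ | $5(l-j)/2$ |
| $s,w_k$ | $5(k-l)/2$ | $v_j,w_k$ | $(k-j)/2$ |

*Table 1: Entries of $N_l$ that vanish in the limit.*

On $x=\tau t+\sigma s+\sum\xi_jv_j+\sum\zeta_kw_k$, the form $x^*N_lx$ therefore converges to

$$|\sigma|^2-2\Re(\bar\tau\sigma)+\sum_j|\xi_j|^2+2\sum_k|\zeta_k|^2. \tag{9}$$

The coordinates of absent basis vectors are understood to be zero. By (7) and the definition of $\lambda_{jk}$, the constraint functionals satisfy

$$-\epsilon^{-l/2}e_l^*M_1x\to\tau+\sigma,\qquad-\epsilon^{-7l/2}e_l^*M_2x\to\bar\omega\tau. \tag{10}$$

Indeed, the coefficients of $\xi_j$ are $O(\epsilon^{5(l-j)/2})$ and those of $\zeta_k$ are $O(\epsilon^{(k-l)/2})$. The coefficient of $\sigma$ in the second functional is $\omega\epsilon^{3(n-l)}$.

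**Case I: $0<l<n$.** The limiting tangent space is given by $\Re(\tau+\sigma)=\Re(\bar\omega\tau)=0$. Writing $\sigma=X+\mathrm iY$, we obtain $\tau=-X+\mathrm iX$. The first two terms of (9) become $3X^2-2XY+Y^2$. So (9) is positive definite on this space.

**Case II: $l=n$.** The limiting tangent equations force $\tau=0$, and (9) becomes $\sum|\xi_j|^2$.

In both cases the two limiting real equations are independent, so the tangent spaces converge. Hence $e_l$ is a regular minimizer of $(EQ)$ for small $\epsilon$.

**Case III: $l=0$.** Now (9) is positive definite on the whole space, so the Hessian of the Lagrangian is positive definite for small $\epsilon$. The constraint gradients are independent because $\lambda_{0n}/\kappa_{0n}\notin\mathbb R$.

### 3.3 Passing to two convex inequalities

Introduce coordinates $z\in\mathbb C^n$ by

$$x=e_n+\sum_{k=0}^{n-1}z_{k+1}\,\epsilon^{-5k/2}(e_k-e_n).$$

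For $k<m<n$, the corresponding off-diagonal Hessian entry of $f_1$ is

$$\epsilon^{-5(k+m)/2}(\kappa_{kn}-\kappa_{km}+\bar\kappa_{mn})=O(\epsilon^{(m-k)/2}).$$

The diagonal entries tend to $2$, and the linear coefficients are $-\epsilon^{5k/2}(1+o(1))$. All coefficients of $f_2$ are $O(\epsilon^{1/2})$. Together with (9) for $l=0$, this gives

$$f_1\to2\|z\|^2-2\Re z_1,\qquad f_2\to0,\qquad x^*N_0x\to|1-z_1|^2+2\sum_{k\ge2}|z_k|^2.$$

Consequently $f_0=x^*N_0x-f_1+f_2-1\to-|z_1|^2$.

The required instance is

$$\min\{f_0-\sqrt\epsilon f_1:\ f_1+2f_2\le0,\ f_1-2f_2\le0\}.$$

Its data converge to those of (5), so both constraints are strongly convex for small $\epsilon$. At $e_l$ its multipliers are $(\alpha_l+\sqrt\epsilon)/2\pm\beta_l/4$, which are positive. The Lagrangian and the tangent space are unchanged. Thus $e_0,\dots,e_n$ are regular minimizers, and $e_0$ is the unique global one, with value $-1$. Independence of the gradients implies strict feasibility.

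The feasible sets are uniformly bounded and the limiting objective is nonpositive, so $\limsup f_{\max}\le0$. The values $-\epsilon^{9l}$ at $e_1,\dots,e_n$ tend to $0$. This proves Theorem 3.1. □

**Remark:** Nonreal data are necessary. With real data, an indefinite minimizer $z=-H^{-1}b(p)$ would be real. Then $\mathrm iv\in T$ for a real eigenvector $v$ of the negative eigenvalue, a contradiction. So the complex relaxation of a real problem [3, Section 4.1] has no regular nonglobal minimizer.

## 4 The Diagonal Case

In Sections 4.1 and 4.2 the matrices $A_0,A_1,A_2$ are simultaneously diagonalizable by congruence. This holds, for example, when they commute, and in particular when they are circulant. The linear terms are arbitrary.

### 4.1 An upper bound

The proof restricts attention to the segment between two multipliers. Its convexity step plays the role of the secular function arguments in [1, 5].

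**Theorem 4.1.** *If $A_0,A_1,A_2$ are simultaneously diagonalizable by congruence, then $(Q2P_{\mathbb C})$ has at most $n+1$ strict local minimizers.*

**Proof:** Take the matrices diagonal, and suppose that there are $m$ strict local minimizers. By Lemma A.1 we may assume that they are regular. If one of them, say $z_0$, has $H\succeq0$, add $\eta\|z-z_0\|^2$ to the objective, with $\eta>0$ small. Then $z_0$ becomes the unique global minimizer and the others persist. So we may assume that at least $m-1$ of them are indefinite.

At each indefinite minimizer, $H$ has one negative diagonal entry and $n-1$ positive ones. It suffices to show that two such minimizers cannot have the negative entry in the same position.

Suppose that $z\ne z'$ both have it in position 1. Write their Hessians as $H=\operatorname{diag}(h_r)$ and $H'=\operatorname{diag}(h_r')$, and put $y=z'-z$. By (4), $y^*(H+H')y=0$. Stationarity gives $H'y=G(z)(p-p')$, and this vector is nonzero. Lemma 2.2, applied at $z$ and then at $z'$, yields

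$$y^*H'H^{-1}H'y<0,\qquad y^*H(H')^{-1}Hy<0. \tag{11}$$

Put $w_r=(h_r+h_r')|y_r|^2$ and $x_r=h_r/(h_r+h_r')\in(0,1)$. The $w_r$ sum to zero, are not all zero, and are nonnegative for $r\ge2$. Hence the numbers $\pi_r=w_r/|w_1|$, $r\ge2$, form a probability vector. With $F(x)=(1-x)^2/x$, the inequalities (11) read

$$\sum_{r\ge2}\pi_rF(x_r)<F(x_1),\qquad\sum_{r\ge2}\pi_rF(1-x_r)<F(1-x_1).$$

The function $F$ is convex and decreasing on $(0,1)$. By Jensen's inequality, $\sum\pi_rx_r$ is both larger and smaller than $x_1$, a contradiction. □

### 4.2 A family attaining the bound

**Theorem 4.2.** *For every $n\ge1$ and $K>1$ there is a strictly feasible instance of $(Q2P_{\mathbb C})$, with diagonal Hessians and $A_1,A_2\succ0$, that has exactly $n+1$ strict local minimizers. All are regular, and one is global. The gaps of the other $n$, listed in increasing order, have consecutive ratios greater than $K$.*

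**Proof:** Where $H(p)$ is nonsingular, define

$$z(p)=-H(p)^{-1}b(p),\qquad\varphi(p)=c(p)-b(p)^*H(p)^{-1}b(p). \tag{12}$$

Differentiation gives $\nabla\varphi(p)=(f_1(z(p)),f_2(z(p)))$ and $\nabla^2\varphi=-2\Re(G^*H^{-1}G)$. So $z(p)$ is a regular minimizer of $(EQ)$, with value $\varphi(p)$, in each of two situations:

- $p$ is a nondegenerate local maximizer of $\varphi$, and $H(p)\succ0$;
- $p$ is a nondegenerate local minimizer of $\varphi$, and $H(p)$ has exactly one negative eigenvalue (Lemma 2.2).

We construct inductively

$$\varphi_n(p)=c(p)-\sum_{r=1}^n\frac{|g_r(p)|^2}{h_r(p)},\qquad h_r(p)=\alpha+\theta_r\beta+\text{const},\quad|\theta_r|<1,$$

where $c$ is real affine and the $g_r$ are complex affine. Any such function has the form (12), with $H(p)=\operatorname{diag}(h_r(p))$. We also construct points $p_0,\dots,p_n$ such that:

(a) $p_0$ is a nondegenerate local maximizer, and all $h_r(p_0)>0$.

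(b) Each $p_j$, $j\ge1$, is a nondegenerate local minimizer at which one $h_r$ is negative and the rest are positive.

(c) The numbers $\varphi_n(p_j)-\varphi_n(p_0)$, $j\ge1$, are positive and separated by ratios greater than $K$.

(d) Some $\theta\in(-1,1)$ satisfies $(1,\theta)\cdot(p_j-p_0)>0$ for all $j\ge1$.

Start from $\varphi_0\equiv0$ and $p_0=0$. The step below does not use the nondegeneracy of $p_0$.

Condition (d) is open, so it holds for two distinct values $\theta,\theta'$. Use the affine coordinates $x=(1,\theta)\cdot(p-p_0)$ and $y=(1,\theta')\cdot(p-p_0)$. For small $\delta>0$, set

$$\varphi_{n+1}=\varphi_n-\delta x-\frac{\delta\,|x+y+\mathrm i\delta^2|^2}{x}.$$

This has the required form, with $h_{n+1}=x$. Near $p_1,\dots,p_n$ we have $x>0$, and the change is $O(\delta)$ in $C^2$. These local minimizers therefore persist and satisfy (b).

Near $p_0$, put $(x,y)=\delta^2(X,Y)$. Since $\nabla\varphi_n(p_0)=0$,

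$$\delta^{-3}\bigl(\varphi_{n+1}-\varphi_n(p_0)\bigr)\to-X-\frac{(X+Y)^2+1}{X}$$

in $C^2$ on compact subsets of $\{X\ne0\}$. The limit has a nondegenerate local maximizer at $(1,-1)$, with value $-2$. It has a nondegenerate local minimizer at $(-1,1)$, with value $2$.

The corresponding critical points of $\varphi_{n+1}$ are the new $p_0$ and $p_{n+1}$, and they satisfy (a) and (b). The new gap is $(4+o(1))\delta^3$, while the old gaps change by $o(1)$. This gives (c). Each of $p_1,\dots,p_{n+1}$ has a larger $y$-coordinate than the new $p_0$, so (d) holds with $\theta'$. The induction is complete.

The resulting problem $(EQ)$ has $A_1=I$ and $A_2=\operatorname{diag}(\theta_r)$. Replace it by

$$\min\{f_0-\Lambda f_1:\ f_1+f_2\le0,\ f_1-f_2\le0\}.$$

Both constraints are strongly convex. The multipliers become $(\alpha_j+\Lambda\pm\beta_j)/2$, which are positive for large $\Lambda$. We obtain $n+1$ regular minimizers, and independence of the gradients gives strict feasibility. By Theorem 4.1 there are no other strict local minimizers. □

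### 4.3 A numerical example

Theorem 4.1 requires no convexity. The next example shows that it fails without diagonalizability. Let $n=2$, let $e_1,e_2$ be the unit vectors, and put

$$H_1=\begin{pmatrix}-1&3+\mathrm i\\3-\mathrm i&10\end{pmatrix},\qquad H_2=\begin{pmatrix}23&11+8\mathrm i\\11-8\mathrm i&-4\end{pmatrix},\qquad q(z)=|z_1+2\mathrm iz_2|^2,$$

$$f_1=1+(z-e_1)^*H_1(z-e_1)-q,\qquad f_2=4+(z-e_2)^*H_2(z-e_2)-q,\qquad f_0=q-f_1-f_2.$$

Both constraints vanish at $e_1$ and $e_2$. These points are stationary, with multipliers $(2,1)$ and $(1,2)$ and Lagrangian Hessians $H_1$ and $H_2$. The gradients at $e_1$ have the same real span as $(1;-2\mathrm i)$ and $(12-8\mathrm i;15-8\mathrm i)$. Those at $e_2$ have the same real span as $(\mathrm i;2)$ and $(4+\mathrm i;7+\mathrm i)$. In these bases, the matrices of Lemma 2.2 are

$$-\frac1{20}\begin{pmatrix}2&-21\\-21&375\end{pmatrix},\qquad-\frac1{277}\begin{pmatrix}56&147\\147&396\end{pmatrix}.$$

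Both are negative definite. So $e_1$ and $e_2$ are regular minimizers, with values $1$ and $4$.

On the feasible set $f_0\ge0$, with equality exactly when $q=f_1=f_2=0$. On the line $z=s(2;\mathrm i)$ where $q=0$, the remaining equations are

$$|s|^2=\Re((-3+3\mathrm i)s),\qquad28|s|^2=\Re((22-20\mathrm i)s).$$

These circles cross transversally at $0$, so they have exactly two common points. Both are strict global minimizers. The problem thus has at least $4>n+1$ strict local minimizers.

## 5 The General Case

We now show that the linear order in Theorem 4.2 cannot be improved by using nondiagonal Hessians, as long as the gaps are separated.

**Theorem 5.1.** *Suppose that $A_1\succ0$. If $(Q2P_{\mathbb C})$ has $m$ strict local minimizers whose gaps satisfy $\gamma_1>0$ and $\gamma_{j+1}\ge10\gamma_j$, then $m\le64n+1$.*

Consequently, the positive gaps of the strict local minimizers meet at most $128n+2$ of the intervals $[10^k,10^{k+1})$, $k\in\mathbb Z$. By Theorem 4.2 they can meet $n$ of them.

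The proof rests on a lemma about three stationary points.

**Lemma 5.2.** *Suppose that $A_1\succ0$. Let $z_1,z_2,z_3$ be stationary points of $(EQ)$, with distinct $\beta_j$ and with $a=\mu_2-\mu_1>0$ and $b=\mu_3-\mu_2>0$. Suppose that $z_2$ and $z_3$ are indefinite minimizers of the same orientation, and that $b\ge8a$. Put $r=(\beta_2-\beta_1)/(\beta_3-\beta_2)$.*

1. *If $r>0$, then $r<1/2$ and $\Re\bigl((z_3-z_1)^*H(p_1)(z_2-z_1)\bigr)<a$.*
2. *If $r<-1$ and $H(p_1)\succeq0$, then $r>-3$.*

**Proof:** Put $d=p_2-p_1$, $d'=p_3-p_2$ and

$$x=u_{32}(d),\qquad y=u_{31}(d),\qquad w=u_{21}(d').$$

Let $X,Y,W$ be their real parts. By (4), $u_{21}(d)=a$, $u_{32}(d')=b$ and $u_{31}(d+d')=a+b$. By (3),

$$\Re\bigl((z_3-z_1)^*H(p_1)(z_2-z_1)\bigr)=a-X. \tag{13}$$

By (4) and the assumption on orientations, the maps $u_{21},u_{32},u_{31}$ have determinants of the same sign. For these maps, $\Im\bigl(\overline{u(d)}\,u(d')\bigr)$ equals $a\Im w$, $-b\Im x$ and $-(a+b)\Im y$, respectively. Therefore

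$$\Im x,\ \Im y,\ -\Im w\quad\text{have a common sign or all vanish.} \tag{14}$$

Apply (1) at $z_2$ to the direction $d$ and the vector $a(z_3-z_2)-\bar x(z_1-z_2)$. Using (3), we get $|x|^2+2\Re(\bar xy)\le ab+2aX$. By (14),

$$X^2+2XY\le ab+2aX. \tag{15}$$

Next, for a nonzero direction $g$, put $\xi_j=u_{3j}(g)$. Applying (1) at $z_3$ to the vector $\xi_2(z_1-z_3)-\xi_1(z_2-z_3)$ gives

$$2\Re\bigl((b-w)\bar\xi_1\xi_2\bigr)\ge(a+b)|\xi_2|^2+b|\xi_1|^2.$$

Taking $g=d+d'$ and $g=d'$, and using (14), we obtain

$$2(b-W)(X+b)\ge(X+b)^2+b(a+b),\qquad(b-W)(a+b-Y)>0.$$

So the three numbers $b-W$, $X+b$ and $a+b-Y$ are either all positive or all negative. If they are positive, the arithmetic-geometric mean inequality gives

$$-W\ge\sqrt{b(a+b)}-b>0. \tag{16}$$

Write $d=rd'-\theta(1,0)$ with $\theta\in\mathbb R$, and put

$$D_{jk}=-\Re\,u_{jk}(1,0)=\tfrac12(z_j-z_k)^*A_1(z_j-z_k)>0.$$

Evaluating the real parts of $u_{21},u_{32},u_{31}$ at $d$ yields

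$$a=rW+\theta D_{12},\qquad X=rb+\theta D_{23},\qquad Y=r(a+b-Y)+\theta D_{13}. \tag{17}$$

*Part 1.* Suppose that $\theta\le0$. Then $W>0$ by (17), so (16) fails and $Y>a+b$. The last equation of (17) then gives $Y<0$, a contradiction.

Hence $\theta>0$ and $X>rb>0$. By (13), this proves the second claim. The three numbers above are now positive, so $Y>0$ by (17). Then (15) gives $rb<X\le a+\sqrt{a(a+b)}\le b/2$.

*Part 2.* By (4), (13) and the Cauchy–Schwarz inequality, $a-X\le\sqrt{a(a+b)}<a+b$. So $X+b>0$, and (16) holds. Also $X>-b>rb$, so $\theta>0$. The first equation of (17) now gives $|r||W|<a$. By (16), $|r|<1+\sqrt{1+a/b}<3$. □

**Proof of Theorem 5.1:** For $n=1$ use Theorem 4.1, so let $n\ge2$. The set $\{f_1\le1\}$ is compact. Hence the small perturbations of Lemma A.1 change the optimal value arbitrarily little. We may therefore assume that the minimizers $z_1,\dots,z_m$ are regular and nonglobal, that $\gamma_{j+1}\ge9\gamma_j$, and that the active gradients are independent at every feasible point. By Lemma 2.1, the $z_j$ are indefinite minimizers of $(EQ)$.

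Let $z_0$ be a global minimizer of $(EQ)$. By Lemma A.2, it has a multiplier $p_0$ with $H(p_0)\succeq0$. Discard $z_1$, and redefine $\gamma_j=\mu_j-\mu_0$ for $j\ge2$. This subtracts from every gap the same nonnegative number, which is at most the old $\gamma_1$. So the new gaps are positive and still satisfy $\gamma_{j+1}\ge9\gamma_j$.

By (4), the multipliers $p_0,p_2,\dots,p_m$ are distinct. In $(EQ)$, replace $f_1$ by $f_1+\tau f_2$ for a suitable small $\tau$. This makes the $\beta_j$ distinct and keeps $A_1\succ0$.

Divide the indices $2,\dots,m$ into four classes, according to the orientation of $z_j$ and the sign of $\beta_j-\beta_0$. Put $B_j=|\beta_j-\beta_0|$.

Suppose that $j<k$ lie in one class and $B_k<B_j$. Lemma 5.2(2), applied to $z_0,z_j,z_k$, gives $B_k<\frac23B_j$. If the class contained $j<k<l$ with $B_j>B_k>B_l$, then the triple $z_j,z_k,z_l$ would have

$$r=\frac{B_j-B_k}{B_k-B_l}>\frac12,$$

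contrary to Lemma 5.2(1). A sequence of distinct numbers with no decreasing subsequence of length three is a union of two increasing subsequences. The indices therefore split into at most eight lists, each contained in one class and having $B_j$ increasing.

Consider one list, of length $L$, and renumber it consecutively. We finish with a variant of the classical bound on the number of pairwise obtuse vectors. The real matrix

$$C_{jk}=\frac{\Re\bigl((z_j-z_0)^*H(p_0)(z_k-z_0)\bigr)}{\sqrt{\gamma_j\gamma_k}}$$

is positive semidefinite, has unit diagonal, and has rank at most $2n$. Lemma 5.2(1), applied to $z_0,z_j,z_k$ with $j<k$, gives $C_{jk}<\sqrt{\gamma_j/\gamma_k}\le3^{-(k-j)}$.

Write $C=I+P-Q$, where $P$ and $Q$ are the entrywise positive and negative parts of $C-I$. The row sums of $P$ are at most $1$, so $\|P\|\le1$. Since $Q$ is entrywise nonnegative and $Q\preceq I+P$, the Perron–Frobenius theorem gives $\|Q\|=\lambda_{\max}(Q)\le2$. Thus $\|C\|\le4$, and

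$$L=\operatorname{Tr}C\le4\operatorname{rank}C\le8n.$$

Summing over the eight lists gives $m-1\le64n$. □

**Remark:** With no assumption on the Hessians or the gaps, the number of strict local minimizers is at most $4n^2+1$. As in the proof of Theorem 4.1, we may assume that all but at most one are indefinite. By Lemma 2.2, these give distinct nondegenerate critical points of the function $\varphi$ in (12). Its numerator and denominator have degrees at most $n+1$ and $n$, so Bézout's theorem allows at most $(2n)^2$ such points. Whether a linear bound holds in this generality remains open.

## A Technical Results

The first lemma is the usual genericity argument (compare [7]).

**Lemma A.1.** *Suppose that $(Q2P_{\mathbb C})$ has strict local minimizers $z_1,\dots,z_m$. After an arbitrarily small change of $b_0,c_1,c_2$, it has a regular minimizer in any prescribed neighborhood of each $z_k$, and the active gradients are independent at every feasible point.*

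**Proof:** Choose small disjoint closed balls about the $z_k$, in each of which $z_k$ is the unique feasible minimizer. Consider the objective $f_0+2\Re(g^*z)$ and the constraints $f_j\le t_j$, where $g$ and $t_1,t_2>0$ are small. By compactness, $z_k$ has a smaller value than every feasible point on the boundary of its ball. So the interior of each ball contains a local minimizer.

By Sard's theorem, choose $t_1$, $t_2$ and $(t_1,t_2)$ to be regular values of $f_1$, $f_2$ and $(f_1,f_2)$. This gives independence of the active gradients.

For each $S\subseteq\{1,2\}$, consider the map $(z,p)\mapsto-H(p)z-b(p)$ on the manifold $\{z:f_j(z)=t_j,\ j\in S\}\times\mathbb R^S$, which has real dimension $2n$. Almost every $g$ is a regular value of all four maps and avoids the images of the subsets $\{p_j=0\}$, $j\in S$.

For such $g$, the active multipliers at a local minimizer are nonzero, and hence positive. Regularity of the value $g$ says that the form $v^*H(p)v$ is nondegenerate on the tangent space. The second-order necessary condition then makes it positive definite there. □

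The second lemma is an equality constrained counterpart of the optimality conditions in [3]. It uses the theorem of Au-Yeung and Poon [2]: the image of the unit sphere of $\mathbb C^N$, $N\ge3$, under three Hermitian forms is convex.

**Lemma A.2.** *Let $n\ge2$ and $A_1\succ0$. A global minimizer $z_0$ of $(EQ)$ with independent constraint gradients has a multiplier $p$ with $H(p)\succeq0$.*

**Proof:** For large $\Lambda$ we have $M_1+\Lambda E\succ0$. Apply [2] to $M_0,M_2,E$ on the unit sphere of this form. It follows that the image of $\mathbb C^{n+1}$ under the forms $M_0,M_1,M_2,E$ is a convex cone. Its section at last coordinate $1$ is $\{(f_0,f_1,f_2)(z):z\in\mathbb C^n\}$, so this set is convex.

Separate it from the ray $\{(t,0,0):t<f_0(z_0)\}$. We obtain $(\lambda,\alpha,\beta)\ne0$ with $\lambda\ge0$ and

$$\lambda(f_0-f_0(z_0))+\alpha f_1+\beta f_2\ge0\quad\text{on }\mathbb C^n.$$

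Equality holds at $z_0$, so independence of the gradients excludes $\lambda=0$. Take $p=(\alpha,\beta)/\lambda$. □
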